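# The Price of Overlapping Factors in Population Priors for Multi-Task Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what Thompson sampling loses when the joint population distribution of the arm means is replaced by a factorised model whose factor marginals are exactly right. The answer depends on the number $m$ of factors that are linked by overlaps. For decomposable models on a fixed grid, the worst-case Bayes regret over $H$ rounds is $\Theta(\log H)$ if the factors are disjoint and $\Theta(H^{1-1/m})$ otherwise. For arbitrary bounded populations, a connected factorisation has regret exponent exactly $1/2$, $3/4$ or $1$, according as it has one, two or more factors. A tree model on five arms already has linear regret on a single population. Modelling part of the dependence between arms can therefore be much worse than modelling all of it or none of it. On a grid, raising a decomposable prior to the power $1/m$ restores logarithmic regret, and no power between $1/m$ and $1$ does.

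## 1 Introduction

Recommendation and clinical decision systems serve many users with a common set of interventions. Multi-task bandit methods learn a population prior from earlier users and apply it to the next one. CoCo-Bandits [Mukherjee et al., 2026] learns the joint distribution of all arm means nonparametrically. Its grid grows exponentially with the number of arms, and its authors name partial factorisation across arms as a route to larger problems.

Such a factorisation lies between the full joint model and independent per-arm models, so one might expect its regret to lie between theirs. We ask which factorisations are safe for Thompson sampling (TS) when every factor has been learned perfectly.

Three dietary plans give the running example. When Plan 2 works well for a user, Plans 1 and 3 usually work even better. For a small fraction $p$ of users, Plan 2 works well and the other two are mediocre. A model fitted to the pairs $\{1,2\}$ and $\{2,3\}$ records each of these two exceptions at the correct rate. It treats them as independent given Plan 2, so it gives these users mass of order $p^2$. Suppose that mediocre results on Plans 1 and 3 are common when Plan 2 is poor. TS then waits about $1/p^2$ rounds before it offers these users their best plan. With the full joint model, or with independent arms, the wait is of order $1/p$.

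| Factorisation | Grid with $L$ levels per arm | Arbitrary population (connected factorisation) |
|---|---|---|
| $m=1$ | $\Theta(\log H)$ | $H^{1/2+o(1)}$ |
| $m=2$ | $\Theta(H^{1/2})$ | $H^{3/4+o(1)}$ |
| $m\ge3$, decomposable | $\Theta(H^{1-1/m})$ | $H^{1-o(1)}$ |
| Not decomposable | $\Omega(H^{1-1/(L-2)})$ | $H^{1-o(1)}$ |

Table 1: Worst-case Bayes regret per user with exact factor marginals, for $L\ge m+5$. The top-right entry is the classical rate of TS with the true prior.

**Related work.** Existing guarantees for TS with a wrong prior require a bounded density ratio [Russo and Van Roy, 2014], enough mass on the true model [Liu and Li, 2016], or a small total-variation error [Simchowitz et al., 2021]. A factorised fit can be at constant total-variation distance from the population, with an unbounded density ratio. Work on graphical bandits assumes that the graph describes the environment correctly [Amin et al., 2011, Yu et al., 2020]. We make no such assumption, and we know of no earlier regret classification for this kind of misspecification. Appendix B continues the comparison and credits the proof techniques.

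**Contributions.**

- **Grid populations.** We find the exact worst-case order for every decomposable factorisation. For every other factorisation, we show that the exponent tends to one as the grid is refined.
- **Arbitrary populations.** We find the exponent of every connected factorisation. It does not depend on the sizes of the factors.
- **Remedies.** We show that choosing the best-fitting tree does not help in the worst case. We also find the exact amount of tempering that does help on a grid.

Section 2 defines the setting, and Section 3 defines the fitted prior. Section 4 states the results, and Section 5 discusses their limits. The appendix contains all proofs.

## 2 Problem Setting

This section fixes the environment and the performance criterion. Both follow Mukherjee et al. [2026], with the observed context held fixed and the means rescaled.

### 2.1 Environment and Interaction Protocol

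There are $K\ge2$ arms. Each user has a latent mean vector $\mu\in[0,1]^K$ drawn from a population $P$, and stays for $H\ge2$ rounds. Pulling arm $a_t$ returns $\mu_{a_t}$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ is known.

For a prior $Q$, the rule $\mathrm{TS}(Q)$ draws $\theta_t$ from the exact posterior of $Q$ given the user's history. It pulls a maximiser of $\theta_t$ and breaks ties uniformly. True-Prior TS is $\mathrm{TS}(P)$.

### 2.2 Performance Metric

Write $\Delta_a:=\max_b\mu_b-\mu_a$. The Bayes regret of $\mathrm{TS}(Q)$ on the population $P$ is
$$\mathrm{BR}_H(P,Q):=\mathbb E\sum_{t=1}^H\Delta_{a_t}.$$
If the same prior serves $N$ users, their multi-task regret is $N\,[\mathrm{BR}_H(P,Q)-\mathrm{BR}_H(P,P)]$.

### 2.3 Problem Statement

The learner selects some groups of arms and receives the exact marginal of $P$ on each group. It fits a prior to these marginals and runs TS. We seek the worst-case Bayes regret as a function of $H$ and of the selected groups.

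## 3 Method

This section describes the standard way to assemble group marginals into a prior.

### 3.1 Factorisations

A *factorisation* $\mathcal F$ is a family of sets of arms, called factors. The factors cover $[K]$, and none contains another. The graph $G$ joins two arms if they share a factor. We call $\mathcal F$ *connected* if $G$ is connected, and we define
$$m:=\text{the largest number of factors in a connected component of }G.$$
Thus $m=1$ means that the factors are disjoint. The full joint model and the independent model both have $m=1$. The edges of a spanning tree have $m=K-1$.

The factorisation is *decomposable* if its factors have an ordering in which each separator $S_j:=F_j\cap\bigcup_{i<j}F_i$, $j\ge2$, lies inside one earlier factor. Trees are decomposable, and so is every factorisation with $m\le2$.

### 3.2 Population Model

For decomposable $\mathcal F$, the fitted prior is
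$$P^{\mathcal F}(d\theta):=P(d\theta_{F_1})\prod_{j\ge2}P(d\theta_{F_j\setminus S_j}\mid\theta_{S_j}).\tag{1}$$
For general $\mathcal F$ and finitely supported $P$, the fitted prior $P^{\mathcal F}$ is the maximum-entropy law with the factor marginals of $P$. The two definitions agree where both apply (Lemma 1).

Let $R_H(\mathcal F)$ be the supremum of $\mathrm{BR}_H(P,P^{\mathcal F})$ over all $P$ for which the fit is defined. For a grid $\Gamma\subset[0,1]$ with $L$ points, let $R_H(\mathcal F,\Gamma)$ be the supremum over populations on $\Gamma^K$.

## 4 Theoretical Analysis

**Scope of the analysis.** The factor marginals and the posterior updates are exact. All excess regret therefore comes from the factorisation. Constants may depend on $K$, $\sigma$ and, for grid results, $\Gamma$. They do not depend on $P$ or $H$.

**Theorem 1 (Populations on a grid).**

*(a) If $\mathcal F$ is decomposable and $L\ge m+5$, then*
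$$R_H(\mathcal F,\Gamma)=\begin{cases}\Theta(\log H),&m=1,\\ \Theta(H^{1-1/m}),&m\ge2.\end{cases}$$
*The upper bounds hold for every $L$.*

*(b) If $\mathcal F$ is not decomposable and $L\ge4$, then $R_H(\mathcal F,\Gamma)=\Omega(H^{1-1/(L-2)})$.*

The exponent in (a) comes from repeated counting. A subgroup of size $p$ can look exceptional in each of $m$ factors, and then receives prior mass of order $p^m$. When $p$ is of order $H^{-1/m}$, TS can ignore its best arm for the whole session.

Without decomposability, the number of factors no longer limits this effect. For three arms, all three pairwise factors and 20 levels per arm, part (b) gives regret $\Omega(H^{17/18})$.

The next result tests two remedies. The first selects the tree closest to $P$ in Kullback–Leibler divergence. This is the spanning tree of maximal total mutual information [Chow and Liu, 1968].

**Corollary 1 (Tree selection and tempering).**

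*(a) Let $K\ge3$ and $L\ge4$. If each $P$ on $\Gamma^K$ is fitted with its own Chow–Liu tree, the worst-case Bayes regret is $\Theta(H^{1-1/(K-1)})$.*

*(b) In Theorem 1(a), use the prior proportional to $(P^{\mathcal F})^\beta$ for a fixed $\beta\in(0,1]$. The worst-case Bayes regret is $\Theta(\log H)$ if $\beta\le1/m$, and $\Theta(H^{1-1/(\beta m)})$ otherwise.*

Removing the grid introduces a second failure mechanism.

**Theorem 2 (Arbitrary populations).** *For every connected factorisation,*
$$\lim_{H\to\infty}\frac{\log R_H(\mathcal F)}{\log H}=\begin{cases}1/2,&m=1,\\ 3/4,&m=2,\\ 1,&m\ge3.\end{cases}$$
*For $m=2$, more precisely,*
$$cH^{3/4}(\log H)^{-1/4}\le R_H(\mathcal F)\le CH^{3/4}(\log 2H)^{C}.$$
*The lower bounds also hold for disconnected factorisations. If $\mathcal F$ is decomposable and $G$ contains an induced star with four leaves, then one population satisfies $\mathrm{BR}_H(P,P^{\mathcal F})\ge cH$ for all $H$.*

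In the hard populations, several suboptimal arms share a user-specific level. The fitted prior keeps this agreement when the remaining arms are poor, and loses it when one of them is good. Each further sign of agreement then counts as evidence against the good arm. With four leaves, the exploration probabilities are summable, and TS may never pull that arm.

The upper bound for two factors is the most delicate step. Large factors could hide many such agreements, one for each level at which TS stalls. We show that each additional stall is too unlikely under the fitted prior to increase the exponent.

True-Prior TS has regret $O(\log H)$ on a grid and $O(\sqrt{H\log H})$ in general (Lemmas 2 and 5). For large $H$, the lower bounds of both theorems with $m\ge2$ therefore also apply to the multi-task regret per user.

## 5 Conclusion

Correct factor marginals do not make a population prior safe for TS. The worst case is governed by the number of overlapping factors, and on a grid only disjoint factors keep the rate of the true prior.

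**Scalability.** On a grid, two inexpensive models retain logarithmic regret: disjoint blocks, and a decomposable model raised to the power $1/m$. Tempering preserves the factor structure and the support.

**Scope of the results.** The bounds concern the worst case for a fixed number of arms, and the constants can be exponential in $K$. The hard populations depend on $H$, except for the four-leaf star. Overlapping factors may still help on populations that they describe well.

**Future work.** The upper bounds in Theorem 2 are proved only for connected factorisations. We also leave open the exact exponent in Theorem 1(b), and a repair that works without a grid.

# Appendix

## A Notation and Standard Facts

"Level $k$" is the $k$-th smallest point of $\Gamma$, and $\delta$ is the smallest spacing of $\Gamma$. The mean of the first $n$ rewards of arm $a$ is $\bar X_{a,n}$. A vertex is *simplicial* if its neighbours form a clique, or equivalently if it lies in exactly one maximal clique. We use three published facts.

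- **(F1)** $\mathcal F$ is decomposable if and only if $G$ is chordal and the factors are its maximal cliques [Lauritzen, 1996].
- **(F2)** In that case, (1) is the unique law that has the factor marginals of $P$ and is Markov with respect to $G$ [Dawid and Lauritzen, 1993].
- **(F3)** A chordal graph is complete or has two non-adjacent simplicial vertices [Dirac, 1961].

**Lemma 1 (Properties of the fit).** *Let $P$ be finitely supported.*

*(a) If $Q$ has the factor marginals of $P$ and $Q(\theta)=\prod_F\psi_F(\theta_F)$ with $\psi_F\ge0$, then $Q$ is the maximum-entropy fit.*

*(b) If $\mathcal F$ is decomposable, then $P^{\mathcal F}$ is a product of laws $Q_B$ over the components $B$ of $G$, and $Q_B(z_B)\ge P(z)^m$ for every $z$.*

*Proof.* (a) Let $Q'$ have the same marginals. If $Q'(\theta)>0$, then every $\psi_F(\theta_F)$ is positive. Moreover, $\mathbb E_{Q'}\log Q=\mathbb E_Q\log Q$. The entropy of $Q$ therefore exceeds that of $Q'$ by $\mathrm{KL}(Q'\Vert Q)$.

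(b) A component contributes at most $m$ terms to (1), and each term is at least $P(z)$. ∎

## B Extended Related Work

**Misspecified Thompson sampling.** The closest result is that of Liu and Li [2016]. For two arms and two models, they obtain regret of order $\sqrt{H/q}$ when the true model has prior mass $q$. Lemma 2 uses their martingale observation, and Lemma 3 uses the same waiting-time obstruction as their lower bound. Our question is which distortions remain possible when all factor marginals are correct. Phan et al. [2019] obtain linear regret from inexact posteriors, whereas our posteriors are exact. Sellke and Valiant [2026] prove that TS is 2-competitive for mistakes when the prior is correct and the arms are independent.

**Factorised models.** Boix-Adserà et al. [2021] show that Chow–Liu trees can predict poorly under misspecification in an offline setting. Tempering to offset repeated counting is familiar from composite likelihoods [Ribatet et al., 2012].

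**Proof techniques.** Lemma 2 adapts the comparison of pessimistic and optimistic rounds of Agrawal and Goyal [2017]. Lemma 5 is a form of the confidence-set argument of Russo and Van Roy [2014]. Lemma 6 localises the maximum-likelihood integral of Shtarkov [1987]. Section C.3 uses a cyclic table move of the kind studied by Diaconis and Sturmfels [1998]. Its reduction to cycles and uncovered cliques is standard; see Atserias and Kolaitis [2021].

## C Proofs for Theorem 1 and Corollary 1

### C.1 Upper Bounds

**Lemma 2 (Regret at one grid point).** *Let $Q=\bigotimes_BQ_B$ be a product over disjoint blocks on $\Gamma^K$. Let $\mu=z$, and suppose that $Q_B(z_B)\ge q>0$ for all $B$. Then the expected number of suboptimal pulls of $\mathrm{TS}(Q)$ is at most*
$$C\log(eH/q)+Cq^{-1}\log(e+Hq).$$

*Proof.* The posterior is a product over blocks. For $y\in\Gamma^B$, let $\ell_t(y)$ be the likelihood ratio of $y$ to $z_B$ after $t$ rounds. Put $\kappa:=\delta^2/(8\sigma^2)$.

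Condition on the past, on $\theta_t$ and on $a_t$. The ratio $\ell_t(y)/\ell_{t-1}(y)$ then has mean one. Its square root has mean at most one, and at most $e^{-\kappa}$ if $a_t\in B$ and $y_{a_t}\ne z_{a_t}$.

*Rounds in which the pulled arm is misjudged.* Fix $a\in B$ and let $n_t$ count its pulls. If $y_a\neq z_a$, then $e^{\kappa n_t}\sqrt{\ell_t(y)}$ is a supermartingale. The posterior mass of $y$ is at most $\min\{1,\ell_t(y)/q\}\le\sqrt{\ell_t(y)/q}$. Hence
$$\Pr(\theta_{t+1,a}\ne z_a,\ n_t\ge n)\le L^Kq^{-1/2}e^{-\kappa n}.$$
Take $n=\lceil\kappa^{-1}\log(H/q)\rceil$. The expected number of rounds with $a_t=a$ and $\theta_{t,a}\ne z_a$ is then at most $n+L^K$.

*Pessimistic rounds.* Every other suboptimal pull occurs on $E_t:=\{\max\theta_t<z^*\}$, where $z^*:=\max z$. Let $B$ contain an optimal arm, and define
$$W_t:=\sum_{y:\,\max y<z^*}\frac{Q_B(y)\,\ell_t(y)}{Q_B(z_B)},\qquad O_t:=\{\theta_{t,B}=z_B,\ \theta_{t,b}<z^*\text{ for all }b\notin B\}.$$
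The process $W_t$ is a martingale with $W_0\le1/q$. Independence across blocks gives
$$\Pr(E_t\mid\text{past})=W_{t-1}\Pr(O_t\mid\text{past})=\mathbb E[W_t\mathbf 1_{O_t}\mid\text{past}].$$

Let $\tau_j$ be the $j$-th round in which $O_t$ occurs, with $\tau_0=0$. Let $D_j$ count the rounds $t\le H$ in $(\tau_j,\tau_{j+1}]$ in which $E_t$ occurs. On $\{\tau_j\le H\}$, the last display and optional stopping give
$$\mathbb E[D_j\mid\text{past at }\tau_j]=\mathbb E[W_{\tau_{j+1}}\mathbf 1\{\tau_{j+1}\le H\}\mid\text{past at }\tau_j]\le W_{\tau_j}.$$

On $O_t$, the pulled arm lies in $B$ and has mean $z^*$. It therefore distinguishes $z_B$ from every $y$ in the sum defining $W_t$. It follows that $\mathbb E[\sqrt{W_{\tau_j}}\,\mathbf 1\{\tau_j\le H\}]\le L^Kq^{-1/2}e^{-\kappa j}$. Since $D_j\le H$ and $\min\{H,W\}\le\sqrt{HW}$, we obtain
$$\mathbb ED_j\le q^{-1}\min\{1,\,L^K\sqrt{Hq}\,e^{-\kappa j}\}.$$
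Summing over $j\ge0$ proves the lemma. ∎

*Proof of the upper bounds in Theorem 1(a) and Corollary 1.* Put $\gamma:=\beta m$, with $\beta=1$ for the untempered prior. Consider a point of mass $p>0$ under $P$. By Lemma 1(b), Lemma 2 applies with $q=L^{-K}p^\gamma$.

After multiplication by $p$, the first term of Lemma 2 is $O(\log H)$. If $\gamma\le1$, so is the second. If $\gamma>1$, put $x:=Hp^\gamma$ and use also the trivial bound $H$. The second term then contributes at most
$$CH^{1-1/\gamma}\,x^{1/\gamma}\min\{1,\log(e+x)/x\}=O(H^{1-1/\gamma}).$$
Sum over the at most $L^K$ points. Corollary 1(a) is covered because every spanning tree has $m=K-1$. ∎

### C.2 Lower Bounds for Decomposable Models

We first record a standard bound that holds for every policy. Let arm 1 have a known mean. Let arm 2 lie $\delta_1$ below it or $\delta_2$ above it, with equal probability. Let all other arms be constant and worse than arm 1. Write $n$ for the expected number of pulls of arm 2 in the first case. The Bretagnolle–Huber inequality [Lattimore and Szepesvári, 2020, Theorem 14.2] bounds the Bayes regret below by
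$$\min\{\delta_1,\delta_2\}\,\max\Big\{\frac n2,\ \frac H8\,e^{-n(\delta_1+\delta_2)^2/(2\sigma^2)}\Big\}.\tag{2}$$
This is $\Omega(\log H)$ for fixed gaps, and $\Omega(\sqrt H)$ for gaps $1/(2\sqrt H)$. It supplies all the logarithmic lower bounds.

**Lemma 3 (Trap).** *Let $P$ and $Q$ be laws on $\Gamma^K$, and let $S$ be a set of arms that are suboptimal at $z$. Suppose that every $\theta\ne z$ in the support of $Q$ has all its maximisers in $S$. Put $\rho:=Q(z)/Q(\theta_S=z_S)$. Then $\mathrm{BR}_H(P,Q)\ge P(z)\,\delta H(1-H\rho)$.*

*Proof.* While only arms in $S$ have been pulled, the likelihood is constant on $\{\theta_S=z_S\}$. The posterior mass of $z$ is then at most $\rho$. TS leaves $S$ only by sampling $z$, so it stays in $S$ throughout with probability at least $1-H\rho$. ∎

*Proof of the lower bounds in Theorem 1(a) and Corollary 1(b).* Let $m\ge2$. Restrict $G$ to a component with ordered factors $F_1,\dots,F_m$, and fix all other arms at level 1. The separators $S_2,\dots,S_m$ are non-empty because the component is connected. Choose $c\in S_2$ and put $S_1:=\{c\}$.

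Let $S$ contain one simplicial arm from each factor that has one. By (F3), $S$ is non-empty. It is disjoint from $S_1,\dots,S_m$, because separator arms lie in two factors. Put $S_0:=S$.

*The population.* We describe user types by labels. Type $z$ has label $\star$ on every arm. For $0\le j\le m$, type $y^j$ has label $\star$ on $S_j$ and label $j$ elsewhere. Labels determine levels as follows.

| Arm | Label $\star$ | Label $j$ |
|---|---|---|
| $c$ | $m+4$ | $1$ |
| In $S$ | $m+3$ | $m+5$ |
| Any other arm of the component | $m+2$ | $j+1$ |

Give $z$ mass $p\le1/2$, and divide the remaining mass equally among the $y^j$. Let $Q=P^{\mathcal F}$.

*The prior odds.* No factor lies inside a separator. No factor lies inside $S$ either, since every factor meets another one. Hence $P(\theta_{F_j}=z_{F_j})=p$ for each $j$. Type $y^j$ gives $P(\theta_{S_j}=z_{S_j})\ge1/(2m+2)$. By (1) and Lemma 1(b),
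$$\rho\le Q(z)/Q(y^0)\le(2m+2)^{2m}p^m.$$

*The support.* We claim that $z$ is the only point of the support of $Q$ that agrees with $z$ on $S\cup\{c\}$. Suppose that $\theta$ is another. On each factor, $\theta$ agrees with some type. Some arm $u\notin S\cup\{c\}$ has a label $j\ne\star$, and so $u\notin S_j$. There is a path from $u$ to $S\cup\{c\}$ that avoids $S_j$:

- If $j=0$, take a shortest path from $u$ to $c$. It has no simplicial interior vertex, so it avoids $S$.
- If $j\ge1$, let $V$ be the component of $G-S_j$ that contains $u$. Since $S_j$ is a clique, (F3) applied to $G[V\cup S_j]$ gives a simplicial vertex in $V$. All its neighbours in $G$ lie in $V\cup S_j$, so it is simplicial in $G$. The member of $S$ in its factor also lies in $V$.

Follow this path until it first reaches $S\cup\{c\}$. If an arm outside $S\cup\{c\}$ has label $j$, then $\theta$ agrees with $y^j$ on every factor containing that arm. By induction, $\theta$ agrees with $y^j$ at the final arm. That arm is outside $S_j$, so $\theta$ differs from $z$ there. This contradiction proves the claim.

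Thus every $\theta\neq z$ in the support has arm $c$ at level 1 or an arm of $S$ at level $m+5$. In both cases its maximisers lie in $S$, and Lemma 3 applies. Choosing $p\asymp H^{-1/m}$ with $H\rho\le1/2$ gives regret $\Omega(H^{1-1/m})$.

Tempering preserves the support and gives $\rho\le Cp^{\beta m}$. The choice $p\asymp H^{-1/(\beta m)}$ completes Corollary 1(b). ∎

*Proof of the lower bound in Corollary 1(a).* Choose an arm $c$, and let $S$ contain the other $K-1$ arms. Let $P_0$ be an equal mixture of two laws. In the first, $c$ is at level 3 and all of $S$ is at level 4. In the second, $c$ is at level 1 and the arms of $S$ are independent and uniform on levels 2 and 4. Let $z$ have $c$ at level 3 and all of $S$ at level 2. Put $P:=(1-p)P_0+p\delta_z$.

Under $P_0$, distinct $a,b\in S$ are independent given $\mu_c$. Therefore
$$I(\mu_a;\mu_c)-I(\mu_a;\mu_b)=I(\mu_a;\mu_c\mid\mu_b)>0.$$
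By continuity, the star centred at $c$ is the unique Chow–Liu tree for small $p$. Its fit has $Q(z)\le(2p)^{K-1}$, while $Q(\theta_S=z_S)$ is bounded away from zero. Lemma 3 applies with $p\asymp H^{-1/(K-1)}$. ∎

### C.3 Lower Bound for Non-Decomposable Models

*Proof of Theorem 1(b).* Put $M:=L-2$ and let $p\in(0,1)$. We first work with three variables $(i,j,y)\in\mathbb Z_M\times\mathbb Z_M\times\{0,1\}$.

Set $u_i:=M-i$ for $0\le i<M$. Set $v_0:=0$ and $v_j:=j-M$ for $1\le j<M$. Define
$$Q_0(i,j,y):=Z^{-1}\mathbf 1\{j\in\{i,i+1\}\}\,p^{\,y(u_i+v_j)}.$$
The sum $u_i+v_j$ equals $M$ at $(0,0)$, equals $0$ at the other pairs $(i,i)$, and equals $1$ at every pair $(i,i+1)$. Hence the normaliser satisfies $Z\le4M$.

For every $i$, move mass $p/Z$ from $(i,i,0)$ to $(i,i,1)$, and from $(i,i+1,1)$ to $(i,i+1,0)$. The result $P_0$ is a probability law with the same three pairwise marginals. It satisfies
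$$P_0(0,0,1)\ge p/(4M),\qquad\text{whereas}\qquad Q_0(y=1\mid i=j=0)\le p^M.$$

By (F1), there is a set $W$ of arms of one of two kinds.

1. $W$ is a minimal clique of $G$ that lies in no factor. Then $|W|\ge3$, and every proper subset of $W$ lies in a factor.
2. $W$ is a chordless cycle of length at least four.

Choose adjacent arms $a,c\in W$, and give them the labels $i$ and $y$. In case 1, give the other arms of $W$ uniform labels in $\mathbb Z_M$, conditioned to sum to $j$. In case 2, give each of them the label $j$. Fix all arms outside $W$ at level 1. Let $P$ and $Q$ be the resulting images of $P_0$ and $Q_0$.

The labels on any factor depend on at most two of $i,j,y$. In case 1 this uses the fact that a proper subset of the summands is independent of $(i,j,y)$. Thus $P$ and $Q$ have the same factor marginals. In case 1, $Q$ is a product of functions on $W\setminus\{c\}$, $W\setminus\{a\}$, $\{a,c\}$ and single arms. In case 2, it is a product of functions on cycle edges and single arms. By Lemma 1(a), $Q=P^{\mathcal F}$.

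Map the labels $0,1$ of arm $c$ to levels 1 and 3. On $S:=W\setminus\{c\}$, map label $0$ to level 2 and the other labels to levels $4,\dots,M+2$. Let $z$ have $y=1$ and label $0$ throughout $S$. Lemma 3 applies with $P(z)\ge p/(4M^{K+1})$ and $\rho\le p^M$. Take $p=(2H)^{-1/M}$. ∎

## D Proofs for Theorem 2

### D.1 Lower Bounds

**Lemma 4 (Decoy).** *Let $S$ be a set of arms, and fix a distribution for a variable $U\in[1/4,1/2]$. Let $P_1$ and $Q_0$ be laws under which every arm in $S$ has mean $U$. Under $P_1$, some arm has mean at least $3/4$. Under $Q_0$, every arm outside $S$ has mean below $1/4$.*

*Suppose that $P\ge pP_1$ and $Q\ge Q_0/2$ as measures. Suppose also that, for some $\varepsilon>0$, some $\gamma\in(0,4]$ and all $r>0$,*
$$Q\Big(\theta\text{ has a maximiser outside }S,\ \max_{a,b\in S}|\theta_a-\theta_b|\le r\Big)\le\varepsilon r^\gamma.\tag{3}$$
*Put $r_t:=\sqrt{\log(2t)/t}$. There is $c_0=c_0(K,\sigma)>0$ such that $\varepsilon\sum_{t\le H}r_t^\gamma\le c_0$ implies $\mathrm{BR}_H(P,Q)\ge pH/8$.*

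*Proof.* Let $\mathbb Q_0$ and $\mathbb Q$ be the laws of a run of $\mathrm{TS}(Q)$ with $\mu\sim Q_0$ and $\mu\sim Q$. The probability of never leaving $S$ depends only on the law of $\mu_S$, which is the same under $P_1$ and $Q_0$. Under $P_1$, each pull in $S$ costs at least $1/4$. It therefore suffices to show that $\mathbb Q_0(a_t\in S\text{ for all }t\le H)\ge1/2$.

The likelihood ratio of the history under $\mathbb Q$ to that under $\mathbb Q_0$ is a mean-one $\mathbb Q_0$-martingale. With probability at least $7/8$, it never exceeds 8. On that event, the posterior always gives mass at least $1/16$ to vectors whose set of maximisers is $S$. Each arm in $S$ is then pulled with conditional probability at least $1/(16K)$ in every round. Azuma's inequality and a union bound give constants $b,t_0>0$ with the following property. Outside a further event of probability $1/16$, each arm in $S$ has at least $bt$ pulls before every round $t\ge t_0$.

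For a large constant $C_1$ and any $\mu$, Gaussian tails give
$$\Pr(\exists a,n:\ |\bar X_{a,n}-\mu_a|>C_1r_n)\le1/16.$$
The same event restricted to $n\ge bt$ has probability $O(t^{-2})$. Choose $C_2$ such that $C_1r_n\le C_2r_t$ whenever $bt\le n\le t$.

For $t\ge t_0$, let $T_t$ be the event that, before round $t$, each arm in $S$ has at least $bt$ pulls and their empirical means differ by at most $2C_2r_t$. For $t<t_0$, let $T_t$ be the sure event. The preceding bounds give $\mathbb Q_0(\bigcap_tT_t)\ge3/4$.

Under $\mathbb Q$, the vectors $\theta_t$ and $\mu$ have the same law given the history. Since $\mathbb Q_0\le2\mathbb Q$,
$$\mathbb Q_0(T_t,\ a_t\notin S)\le2\,\mathbb Q(T_t,\ \mu\text{ has a maximiser outside }S).$$
For $t\ge t_0$, (3) bounds the right side by $2\varepsilon[(4C_2r_t)^\gamma+O(t^{-2})]$. For $t<t_0$, it bounds the right side by $2\varepsilon$. Both quantities are at most $C\varepsilon r_t^\gamma$. Sum over $t$ and take $c_0=1/(4C)$. ∎

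*Proof of the lower bounds in Theorem 2.* The case $m=1$ follows from (2). If $\mathcal F$ is not decomposable, apply Theorem 1(b) with arbitrarily large $L$.

Now let $\mathcal F$ be decomposable. It suffices to construct a hard population on an induced subtree of $G$ and to fix the other arms at zero. Indeed, the tree fit extended by zeros has the correct factor marginals and is Markov with respect to $G$. By (F2), it equals $P^{\mathcal F}$.

*Stars.* Let $S$ be the $d$ leaves of a star, and let $U$ be uniform on $[1/4,1/2]$. Define $P$ by the following table.

| Probability | Centre | Every leaf |
|---|---|---|
| $1/2$ | $U/4$ | $U$ |
| $p$ | $3/4$ | $U$ |
| $1/2-p$ | $3/4$ | $1$ |

The first two rows are $Q_0$ and $P_1$. In the first row the centre determines the leaves, so the fit satisfies $Q\ge Q_0/2$. Given a centre of $3/4$, the leaves are independent under $Q$. Each is uniform on $[1/4,1/2]$ with probability $2p$, and equals 1 otherwise. The left side of (3) is therefore at most $(2p)^d(8r)^{d-1}$. Lemma 4 gives three conclusions.

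- For $d=2$, take $p\asymp(H\log H)^{-1/4}$. The regret is $\Omega(H^{3/4}(\log H)^{-1/4})$.
- For $d=3$, take $p\asymp(\log H)^{-2/3}$. The regret is $\Omega(H(\log H)^{-2/3})$.
- For $d=4$, the series $\sum_tr_t^3$ converges. A fixed small $p$ gives regret at least $pH/8$ for all $H$.

*The path on four arms.* Let $S$ be the two endpoints, and fix $n\ge2$. Independently for each $k\ge1$, draw a uniform pair $(A_k,B_k)$ of $n$-element subsets of $\{0,\dots,2n-2\}$ that share exactly one element $e_k$. Put
$$U:=\frac14+\frac14\sum_{k\ge1}e_k(4n)^{-k}.$$
Both endpoints have mean $U$. With probability $1-p\ge1/2$, both inner arms have mean $U/4$; this is $Q_0$. With probability $p$, the two inner means are injective Borel encodings in $[3/4,1]$ of $(A_k)_k$ and of $(B_k)_k$, respectively; this is $P_1$.

The fit again satisfies $Q\ge Q_0/2$. Now condition on inner means of the second kind. Under $Q$, the $k$-th digits of the two endpoints are independent and uniform on $A_k$ and $B_k$. They agree with probability $n^{-2}$, independently over $k$.

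Two expansions that first differ at digit $k$ are more than $(4n)^{-k}/8$ apart. Hence the left side of (3) is at most $p(32nr)^\gamma$, where $\gamma:=2\log n/\log(4n)$. Lemma 4 applies with $p\asymp H^{\gamma/2-1}/\log H$ and gives regret $\Omega(H^{\gamma/2}/\log H)$, with a constant depending on $n$. Finally, $\gamma/2\to1$ as $n\to\infty$.

*Finding the subtree.* A component with two factors contains an induced two-leaf star. We show that a component with at least three factors contains an induced three-leaf star or an induced four-vertex path.

A connected chordal graph with no induced four-vertex path has a universal vertex, that is, one adjacent to all others [Wolk, 1962]. Suppose that the component has no such path, and delete all its universal vertices. The remainder is non-empty and has no universal vertex, so it is disconnected. If it contains three pairwise non-adjacent vertices, they form the required star with a deleted vertex. Otherwise it consists of exactly two cliques, and the component has only two factors. ∎

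### D.2 Ingredients for the Upper Bounds

From now on, $x\lesssim y$ means $x\le C(\log 2H)^Cy$ with $C=C(K,\sigma)$. Let $\mathbb P$ and $\mathbb Q$ be the laws of a run of $\mathrm{TS}(Q)$ with $\mu\sim P$ and $\mu\sim Q$. Put
$$\Lambda:=1+(2K+4)\sigma^2\log H,\qquad w(n):=\sqrt{\Lambda/n}.$$

Let $\mathcal C$ be the event that $|\bar X_{a,n}-\mu_a|\le w(n)$ for all $a$ and all $n\le H$. Under either law, it fails with probability at most $2KH^{-K-1}$.

Let $\mathcal G$ be the event that $\mathcal C$ holds and that $|\bar X_{a,n}-\theta_{t,a}|\le w(n)$ whenever arm $a$ has $n\ge1$ pulls before round $t$. Under $\mathbb Q$, the vectors $\theta_t$ and $\mu$ have the same law given the history. Hence $\mathbb Q(\mathcal G^c)\le4KH^{-K}$.

On $\mathcal G$, suppose that arm $b$ is pulled when it has $k\ge1$ earlier pulls and arm $b'$ has $k'\ge1$. Since $\theta_{t,b}\ge\theta_{t,b'}$,
$$\mu_{b'}\le\mu_b+2w(k)+2w(k').\tag{4}$$

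**Lemma 5 (Stalls under a correct prior).** *For every prior $Q$ and every $d>0$, the $\mathbb Q$-expected number of rounds with $\Delta_{a_t}\ge d$ is at most $C\Lambda/d^2$. The same bound holds for the rounds after a stopping time, conditionally on the history up to that time.*

*Proof.* We may assume $d\le1$. Let $a^*$ be a uniformly chosen maximiser of $\mu$. Given the history, $(\mu,a^*)$ and $(\theta_t,a_t)$ are independent and identically distributed. If $\Delta_{a_t}\ge d$, then
$$(\mu_{a^*}-\theta_{t,a^*})+(\theta_{t,a_t}-\mu_{a_t})\ge d.$$
The two summands have the same law, so $\mathbb Q(\Delta_{a_t}\ge d)\le2\,\mathbb Q(\theta_{t,a_t}-\mu_{a_t}\ge d/2)$.

On $\mathcal G$, the last event requires that $a_t$ has at most $16\Lambda/d^2$ earlier pulls. The expected count is therefore at most $2K(1+16\Lambda/d^2)+2H\,\mathbb Q(\mathcal G^c)$. After a stopping time, apply this bound with the current posterior as the prior. ∎

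Integrating $\min\{H,C\Lambda/d^2\}$ over $d$ gives $\mathrm{BR}_H(P,P)=O(\sqrt{H\log H})$. This is the upper bound in Theorem 2 for $m=1$.

For the rest of the paper, let $\mathcal F=\{F_1,F_2\}$ and $Q=P^{\mathcal F}$. Fix a stopping time $\tau\le H$. The *cell* of the history at $\tau$ records which arms have been pulled. For each arm $b$ with $n_b\ge1$ pulls, it also records two numbers:

- the power of two $N_b$ with $N_b\le n_b<2N_b$;
- the value $x_b$ of $\bar X_{b,n_b}$ rounded down to a multiple of $\sigma/\sqrt{N_b}$.

**Lemma 6 (Change of measure).** *For every cell $E$ and every measurable product set $A\subseteq[0,1]^K$,*
$$\mathbb P(E,\ \mu\in A)\le e^{K/2}\sqrt{\mathbb Q(E,\ \mu\in A)}.$$

*Proof.* For means $\theta\in\mathbb R^K$, a stopped history $h$ has density
$$f_\theta(h)=f_{\max}(h)\prod_b\exp\Big(-\frac{n_b(\theta_b-\bar X_{b,n_b})^2}{2\sigma^2}\Big).$$
Here $f_{\max}$ includes the action probabilities and does not depend on $\theta$.

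Let $g_h(\theta)$ be $\mathbf 1_A(\theta)$ times the displayed product. We can write $g_h=g_1(\theta_{F_1})\,g_2(\theta_{F_2})$ with $0\le g_1,g_2\le1$. In particular, $g_1,g_2\ge g_h$. By (1) and Jensen's inequality,
$$\mathbb E_Qg_h=\mathbb E_P\big[\mathbb E_P(g_1\mid\theta_{F_1\cap F_2})\,\mathbb E_P(g_2\mid\theta_{F_1\cap F_2})\big]\ge(\mathbb E_Pg_h)^2.$$
The Cauchy–Schwarz inequality now gives
$$\mathbb P(E,\mu\in A)=\int_Ef_{\max}\,\mathbb E_Pg_h\le\Big(\int_Ef_{\max}\Big)^{1/2}\,\mathbb Q(E,\mu\in A)^{1/2}.$$
Set $x_b=0$ for unpulled arms. On $E$ we have $f_{\max}\le e^Kf_x$, and $f_x$ integrates to one. ∎

### D.3 Proof of the Two-Factor Upper Bound

**Proof idea.** Summing Lemma 6 over all cells would lose a factor of about $H^{K/4}$. However, many cells are needed only when heavily pulled arms lie at well-separated levels. TS must then stall once at each level, in increasing order. Lemma 5 makes every such stall unlikely enough to pay for the cells that it creates.

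*Proof.* We show that, for every arm $a$, every power of two $n\le H$ and every $\Delta\in(0,1]$,
$$\mathbb P(a\text{ is pulled at least }n\text{ times},\ \Delta_a\ge\Delta)\lesssim\frac{H^{1/4}}{\Delta\sqrt n}.\tag{5}$$
This suffices. Gaps below $1/H$ contribute at most 1 to the regret. By (5), each of the $O(\log^2H)$ remaining dyadic ranges of count and gap contributes $\lesssim H^{1/4}\sqrt n\le H^{3/4}$ per arm.

If $\Delta<22\,w(n)$, then (5) is trivial. Assume that $\Delta\ge22\,w(n)$, so that $n\ge484$. Let $\tau$ be the round of the $n$-th pull of $a$, or $H$ if there is no such round. Write $w_b:=w(N_b)$.

On $\mathcal C$, every pulled arm satisfies $|x_b-\mu_b|\le2w_b$. We therefore consider only cells with $N_a=n$ and with every $x_b\in[-2w_b,1+2w_b]$. There are $\lesssim H^{K/2}$ such cells. For a cell $E$ and an arm $a'$, define the product set
$$A_{E,a'}:=\{\mu:\ \mu_{a'}\ge x_a+\Delta-2w_a\}.$$
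By Lemma 6, the left side of (5) is at most
$$\mathbb P(\mathcal C^c)+e^{K/2}\sum_{a'}\sum_E\sqrt{\mathbb Q(E,\ \mu\in A_{E,a'})}.\tag{6}$$

**Step 1: grouping the cells.** Scan the pulled arms of a cell in order of decreasing $N_b$, breaking ties by index. Keep arm $b$ if $|x_b-x_{b'}|>20w_b$ for every arm $b'$ already kept. Otherwise, attach $b$ to the first kept arm that violates this inequality.

List the kept arms as $b_1,\dots,b_J$ in order of increasing $x$. We abbreviate the subscript $b_j$ to $j$ in $x$, $w$ and $N$. By construction,
$$x_j-x_i>20\max\{w_i,w_j\}\qquad\text{for }i<j.\tag{7}$$
Every $N_j$ is at least 4. For $J=1$ this follows from $N_1\ge n$. For $J\ge2$, (7) and the range of the $x_j$ give $w_j<1/16$.

Let $d_j$ be the integer power of two with $d_j\le x_{j+1}-x_j<2d_j$. The *pattern* of the cell consists of the counts $N_b$, the list of kept arms, the attachments and the $d_j$. There are $\lesssim1$ patterns.

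To count the cells of one pattern, choose $x_J$ first, then $x_{J-1},\dots,x_1$, and then the values of the attached arms. Each attached arm has $\lesssim1$ choices. The number of cells is thus
$$\lesssim\sqrt H\prod_{j<J}d_j\sqrt{N_j}.\tag{8}$$

Fix a pattern and an arm $a'$. Let $\Omega$ be the disjoint union of the events $E\cap\{\mu\in A_{E,a'}\}$ over the cells of this pattern.

**Step 2: the last stall.** Work on $\Omega\cap\mathcal G$. Arm $a$ is pulled in round $\tau$, so (4) gives $\mu_{b_J}\le\mu_a+3w_a+2w_J$. Hence $x_J\le x_a+5w_a+4w_J$.

Some kept arm $b_i$, possibly $a$ itself, has $w_i\le w_a$ and $|x_a-x_i|\le20w_a$. If $i=J$, then $w_J\le w_a$. If $i<J$, then (7) gives $20w_J<25w_a+4w_J$. In both cases $w_J\le2w_a$.

Since $\mu\in A_{E,a'}$, we also have $\Delta_a\ge\Delta-4w_a$. Therefore
$$N_J\ge n/4,\qquad\Delta_{b_J}\ge\Delta-11w_a\ge\Delta/2.\tag{9}$$

**Step 3: the order of the stalls.** Let $s_j$ and $t_j$ be the rounds of pull number $N_j/2$ and pull number $N_j$ of arm $b_j$. For the fixed pattern, these are stopping times. Define
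$$V_j:=\{t_j<s_{j+1}\le H,\ \ \bar X_{b_{j+1},N_{j+1}/2}-\bar X_{b_j,N_j}\ge d_j/2\}\qquad(j<J),$$
$$V_J:=\{t_J\le H,\ \ \Delta_{b_J}\ge\Delta/2\}.$$

We claim that all these events hold on $\Omega\cap\mathcal G$. For $V_J$ this is (9). For $j<J$, write $\bar w:=\max\{w_j,w_{j+1}\}$. If $s_{j+1}<t_j$, then (4) in round $t_j$ gives $x_{j+1}-x_j\le10\bar w$, which contradicts (7). Moreover, the difference of empirical means in $V_j$ is at least $x_{j+1}-x_j-7\bar w\ge d_j/2$. This proves the claim.

Conversely, (7) gives $\bar w<d_j/10$. On $V_j\cap\mathcal C$ with $j<J$, we therefore have
$$\Delta_{b_j}\ge d_j/2-\tfrac52\bar w\ge d_j/4.$$

**Step 4: multiplying the probabilities.** The event $V_1\cap\dots\cap V_{j-1}$ is determined by the history up to $s_j$. On $V_j\cap\mathcal C$ with $j<J$, at least $N_j/2$ rounds after $s_j$ pull an arm with gap at least $d_j/4$. Lemma 5 and Markov's inequality give
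$$\mathbb Q(V_1\cap\dots\cap V_j)\le\min\Big\{1,\frac{C\Lambda}{N_jd_j^2}\Big\}\,\mathbb Q(V_1\cap\dots\cap V_{j-1})+\mathbb Q(\mathcal C^c).$$
For $j=J$, the same argument gives the factor $\min\{1,C\Lambda/(N_J\Delta^2)\}$. By (9), either $N_J\ge n/4$ or $\Omega\cap\mathcal G$ is empty. In both cases,
$$\mathbb Q(\Omega)\lesssim\frac1{n\Delta^2}\prod_{j<J}\frac1{N_jd_j^2}+H^{-K}.\tag{10}$$

Apply the Cauchy–Schwarz inequality to the cells of the pattern. Since $d_j\sqrt{N_j}\ge1$ and $n\Delta^2\le H$, the bounds (8) and (10) give
$$\Big(\sum_E\sqrt{\mathbb Q(E,\ \mu\in A_{E,a'})}\Big)^2\lesssim\frac{\sqrt H}{n\Delta^2}\prod_{j<J}\frac1{d_j\sqrt{N_j}}+H^{-K/2}\lesssim\frac{\sqrt H}{n\Delta^2}.$$
Summing over patterns and over $a'$ in (6) proves (5), and completes the proof of Theorem 2. ∎
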